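# On null-controllability and uncertainty principles for the heat equation on periodic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be the weighted Laplacian of a locally finite $\mathbb Z^d$-periodic graph, in any dimension $d$, and let $D$ be any set of vertices. At every energy whose real Fermi surface contains no line, we prove that the uncertainty principle on $D$ fails if and only if arbitrarily large patches of $D$ lie in the periodic zero set of a Bloch wave. At every other energy this criterion is false. For graphs none of whose Fermi surfaces contains a line, we obtain a local characterization of the sets from which the heat equation is null-controllable. On the standard lattice $\mathbb Z^d$, $d\ge2$, the criterion covers the energies outside $[4,4d-4]$. It determines the optimal $\alpha$ for $\alpha$-controllability in time $T$ whenever that value exceeds $e^{-4T}$.

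**Mathematics Subject Classification (2020).** 93B05, 93B07, 05C63, 39A14, 37B05

**Keywords.** controllability, uncertainty principle, periodic graph, Fermi surface, Bloch wave, unique continuation

## 1 Introduction

The heat equation on $\mathbb R^d$ is null-controllable precisely from the thick sets [EV18, WWZZ19]. Behind this lies an uncertainty principle valid at all energies. On discrete graphs, the corresponding inequalities for general relatively dense sets hold at small energies [LSS20, LS26]. Related low-frequency estimates for equidistributed subsets of fine lattices are given in [BJW26].

Münch, Seifert, Stollmann and Tautenhahn [MSST26] studied the control problem

$$\dot f(t)=-Hf(t)+\mathbf 1_Du(t),\qquad f(0)=f_0\in\ell_2(X,m),\tag{$H,D$}$$

on a weighted graph. They proved $\alpha$-controllability from relatively dense sets, for $\alpha>0$ and large times. They also found an obstruction to $\alpha=0$. If an eigenfunction of a finite graph vanishes on a set, then the preimage of that set in an amenable cover is not a null-control set. This obstruction is periodic. We ask whether aperiodic sets can fail for other reasons.

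On $\mathbb Z$ they cannot: Wan and Zhang [WZ25] characterized the null-control sets by a local arithmetic condition. Their proof uses the second-order recurrence satisfied by eigenfunctions, and they left higher dimensions open. There the eigenfunctions of one energy form an infinite-dimensional space. The unique continuation theorem of [BLMS22] is planar and needs vanishing on most of the lattice. Universal sampling theorems such as [MM08] allow sparse sets, but concern special quasicrystals.

We answer the question for periodic graphs in every dimension. Periodic obstructions are the only ones at the energy $\lambda$ **if and only if** the real Fermi surface at $\lambda$ contains no line. Here the obstruction of [MSST26] is understood to allow a quasimomentum, and it need only occur on arbitrarily large patches of $D$. No assumption is made on $D$.

If no Fermi surface contains a line, this characterizes null-controllability. That hypothesis holds for open sets of nearest-neighbour weights on $\mathbb Z^d$, and for almost all translation-invariant weights on suitable graphs of longer range. For the standard weights and $d\ge2$, lines occur exactly at the energies in $[4,4d-4]$. We do not classify the obstructions at these energies, so null-controllability for the standard weights is not decided here. We do determine the optimal decay rate up to the value $4$. In particular, a set that meets every coset of every finite-index sublattice relatively densely achieves every rate below $4$, however sparse it is. The rate provided by [MSST26, Theorem 3.3] is of order $R^{-d-1}$ for covering radius $R$.

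The proof starts from a hypothetical counterexample with a maximal annihilator. Maximality excludes slow exponential growth, which makes the relevant solution spaces finite-dimensional. The translations act expansively on these spaces, and a uniqueness theorem for half-spaces then forces periodicity. The constants come from compactness and are not explicit.

Several tools are classical. We use limit operators [RRS04], the Hautus test [Mil05], the half-space argument of Boyle and Lind [BL97], and a variant of Holmgren's theorem [Hör90, Section 8.5]. Lemma 4.2 is in the spirit of [FH82]. Kari and Szabados [KS20] derived periodicity from annihilating polynomials for functions with finitely many values, whereas we prescribe only zeros.

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2 Periodic graphs and Laplacians

**Graph theoretic notation.** Throughout, $(X,b,m)$ is a connected, locally finite weighted graph. The group $\mathbb Z^d$ acts freely on $X$ with finitely many orbits and preserves $b$ and $m$. We write $X=\mathbb Z^d\times\{1,\dots,n\}$ and regard functions on $X$ as maps $\mathbb Z^d\to\mathbb C^n$. A set $A\subseteq\mathbb Z^d$ also stands for $A\times\{1,\dots,n\}$. We put $B_L=\{x\in\mathbb Z^d:|x|\le L\}$, using the Euclidean norm. A set is *relatively dense* if it meets every translate of some $B_L$.

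**Laplace operators and Fermi surfaces.** The operator

$$Hf(p)=\frac1{m(p)}\sum_{p'\in X}b(p,p')\bigl(f(p)-f(p')\bigr)$$

is bounded and self-adjoint on $\ell_2(X,m)$, and we set $S_t=e^{-tH}$. A *solution* of energy $\lambda\in\mathbb R$ is any function with $Hf=\lambda f$. No summability is required.

The ring $\mathcal R=\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$ acts on functions by $(z^af)(x)=f(x+a)$. The *symbol* of $q\in\mathcal R$ is the entire function $\hat q(\xi)=q(e^{i\xi_1},\dots,e^{i\xi_d})$. By periodicity, $H$ is an $n\times n$ matrix $H(z)$ over $\mathcal R$. By Cramer's rule, $\Delta_\lambda=\det(H(z)-\lambda)$ annihilates every solution. The *Fermi surface* is

$$F_\lambda=\{\xi\in\mathbb T^d:\hat\Delta_\lambda(\xi)=0\},\qquad \mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d.$$

**Definition 2.1.** The energy $\lambda$ is *singular* if $F_\lambda$ contains a line $\xi+\mathbb Rw$ with $w\in\mathbb R^d\setminus\{0\}$. Otherwise it is *regular*.

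The closure of a line is a coset of a subtorus. At a singular energy we may therefore take $w$ to be a primitive integer vector.

**Bloch waves and limit sets.** A *Bloch wave* is a nonzero solution of the form $e^{i\xi\cdot x}g(x)$, where $\xi\in\mathbb R^d$ and $g$ is $N\mathbb Z^d$-periodic for some $N\in\mathbb N$. For $\xi=0$ it is the lift of an eigenfunction on the finite quotient $X/N\mathbb Z^d$. The zero set of a Bloch wave is periodic.

We give the subsets of $X$ the compact product topology of $\{0,1\}^X$. The *hull* $\mathcal H(D)$ is the closure of $\{D-a:a\in\mathbb Z^d\}$, and its members are the *limit sets* of $D$. Thus a set $Z$ contains a limit set of $D$ if and only if for every $L$ there is $a$ with $(D-a)\cap B_L\subseteq Z$.

## 3 Main results

### 3.1 Uncertainty principles at regular energies

Write $P_J=\mathbf 1_J(H)$. We say that $D$ satisfies the *uncertainty principle at $\lambda$* if there are an open interval $J\ni\lambda$ and $\kappa>0$ such that

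$$P_J\le\kappa\,P_J\mathbf 1_DP_J .$$

Let $\Sigma(D)$ be the set of energies at which it fails. This is a closed subset of $\sigma(H)$.

**Theorem 3.1.** *Let $\lambda$ be regular and $D\subseteq X$. The following are equivalent.*

*(i) $D$ satisfies the uncertainty principle at $\lambda$.*

*(ii) No Bloch wave of energy $\lambda$ vanishes on a limit set of $D$.*

*(iii) There is $L$ such that no Bloch wave of energy $\lambda$ vanishes on any of the sets $D\cap(a+B_L)$, $a\in\mathbb Z^d$.*

The core of Theorem 3.1 is the following statement about zero sets.

**Theorem 3.2.** *Let $\lambda$ be regular. If a nonzero bounded solution of energy $\lambda$ vanishes on $D$, then a Bloch wave of energy $\lambda$ vanishes on a limit set of $D$.*

The criterion is arithmetic in nature. By Lemma 4.8, a Bloch wave of regular energy is a sum of at most $k_0$ plane waves whose frequencies differ by elements of $2\pi\mathbb Q^d$. Here $k_0$ depends only on the graph.

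**Corollary 3.3.** *A set $D$ satisfies the uncertainty principle at every regular energy in each of the following cases.*

*(a) For every $N$, each orbit of $N\mathbb Z^d$ in $X$ meets $D$ in a relatively dense set.*

*(b) For some $L\in\mathbb N$, each translate of $\{1,\dots,L\}^d$ contains fewer than $L^d/k_0$ vertices of $X\setminus D$.*

### 3.2 Failure at singular energies

**Theorem 3.4.** *Let $\lambda$ be singular. There is a slab $\{x:|w\cdot x|\le L\}$ whose complement $D$ satisfies (ii) of Theorem 3.1, but not (i).*

This set also satisfies both conditions of Corollary 3.3. Hence regularity is exactly the hypothesis needed for Theorems 3.1 and 3.2 and for Corollary 3.3.

### 3.3 Consequences for controllability

Let $T>0$ and $r\in[1,\infty]$. Following [MSST26], we call $(H,D)$ *$(\alpha,T,r,K)$-controllable* if every $f_0$ admits a control with

$$\|u\|_{L_r((0,T);\ell_2(D,m|_D))}\le K\|f_0\|\qquad\text{and}\qquad\|f(T)\|\le\alpha\|f_0\|.$$

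We say *$(\alpha,T,r)$-controllable* if this holds for some $K$. Put $\omega(D)=\inf\Sigma(D)\in[0,\infty]$. The next proposition is a version of the Hautus test; compare [Mil05, WZ25].

**Proposition 3.5.** *The problem $(H,D)$ is $(0,T,r)$-controllable if and only if $\Sigma(D)=\emptyset$. Moreover, the infimum of all $\alpha$ for which it is $(\alpha,T,r)$-controllable equals $e^{-\omega(D)T}$.*

**Theorem 3.6.** *Suppose that every energy is regular. Let $D\subseteq X$, $T>0$ and $r\in[1,\infty]$. The following are equivalent.*

*(i) $(H,D)$ is $(0,T,r)$-controllable.*

*(ii) No Bloch wave, of any energy, vanishes on a limit set of $D$.*

*(iii) There is $L$ such that no Bloch wave, of any energy, vanishes on any of the sets $D\cap(a+B_L)$.*

### 3.4 Lattices

**Proposition 3.7.** *Let $X=\mathbb Z^d$ with $d\ge2$, let $m=1$, and let $b(x,y)=\beta(x-y)$ with $\beta$ even and finitely supported.*

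*(a) For the standard weights $\beta=\mathbf 1_{\{\pm e_1,\dots,\pm e_d\}}$, the set of singular energies is $[4,4d-4]$.*

*(b) If $\beta$ is supported on $\{\pm e_1,\dots,\pm e_d\}$ and $\beta(e_k)>\sum_{j<k}\beta(e_j)$ for all $k$, then every energy is regular.*

*(c) Let $A\subseteq\mathbb Z^d\setminus\{0\}$ be finite and symmetric, with $je_k\in A$ for $1\le j,k\le d$. For Lebesgue almost every $\beta$ with support $A$, every energy is regular.*

**Corollary 3.8.** *Consider the standard lattice $\mathbb Z^d$, $d\ge2$. Let $\omega_B(D)$ be the infimum of the energies of the Bloch waves that vanish on a limit set of $D$. Then*

$$\min\{\omega(D),4\}=\min\{\omega_B(D),4\}.$$

*If $D$ satisfies (a) or (b) of Corollary 3.3, then $(H,D)$ is $(\alpha,T,r)$-controllable for all $T>0$, $r\in[1,\infty]$ and $\alpha>e^{-4T}$. The constant $4$ cannot be increased.*

For example, by Weyl's equidistribution theorem, condition (a) holds for $\{x:\sqrt2\,|x|^2\bmod1\in[0,\varepsilon)\}$, for every $\varepsilon>0$.

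## 4 Proofs

### 4.1 Proof of Theorem 3.2

Fix a regular energy $\lambda$. All solutions and Bloch waves in this subsection have energy $\lambda$. Constants may change from line to line. We begin with the uniqueness theorem for half-spaces.

**Lemma 4.1.** *Let $|w|=1$ and $\tau>0$. Let $h$ be a solution such that, for every $\varepsilon>0$,*

$$|h(x)|\le C_\varepsilon e^{\varepsilon|x|}\min\{1,e^{\tau w\cdot x}\}.$$

*Then $h=0$.*

*Proof.* We only use $\Delta_\lambda h=0$, so we may treat each component separately. The hypothesis is translation invariant, so it suffices to show $h(0)=0$.

For $\zeta\in\mathbb C^d$ and $j\in\mathbb N$ put

$$\Phi_\zeta=\prod_{k=1}^d\frac{2+e^{-i\zeta_k}z_k+e^{i\zeta_k}z_k^{-1}}4,\qquad U_j(\zeta)=(\Phi_\zeta^jh)(0)=\sum_ap_j(a)e^{-i\zeta\cdot a}h(a).$$

Here $p_j$ is a probability distribution on $\{-j,\dots,j\}^d$ with $p_j(0)\ge(2j+1)^{-d}$. The hypothesis gives, for every $\varepsilon>0$,

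$$|U_j(\xi+sw)|\le C_\varepsilon e^{\varepsilon j}\qquad(\xi\in\mathbb T^d,\ -\tau\le\operatorname{Im}s\le0).\tag{1}$$

Choose $c>0$ with $c|\hat\Delta_\lambda|^2\le1/2$ on $\mathbb T^d$. Let $G\in\mathcal R$ have the symbol $1-c|\hat\Delta_\lambda|^2$ there, so that $Gh=h$. For real $\xi$ and $\eta$ we have $\hat\Phi_\xi(\eta)=\prod_k\cos^2((\eta_k-\xi_k)/2)$. Hence

$$M(\xi)=\max_{\eta\in\mathbb T^d}\hat\Phi_\xi(\eta)\hat G(\eta)\in[1/2,1]$$

is continuous, and $M(\xi)=1$ exactly when $\xi\in F_\lambda$. The coefficients of $(\Phi_\xi G)^j$ have modulus at most $M(\xi)^j$ and are supported in a ball of radius $O(j)$. Since $U_j(\xi)=((\Phi_\xi G)^jh)(0)$, we obtain

$$|U_j(\xi)|\le C_\varepsilon e^{\varepsilon j}M(\xi)^j\qquad(\xi\in\mathbb T^d).\tag{2}$$

The function $s\mapsto U_j(\xi+sw)$ is bounded and holomorphic in the strip in (1). Let $\mu(t)>0$ be the density, on the real axis, of harmonic measure for this strip at $-i\tau/2$. Subharmonicity, (1) and (2) give

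$$\log|U_j(\xi-i\tau w/2)|\le\log C_\varepsilon+\varepsilon j+j\int_{\mathbb R}\log M(\xi+tw)\,\mu(t)\,dt.$$

The integral is continuous in $\xi$. It is negative because $F_\lambda$ contains no line, so it is at most some $-c_0<0$. The mean of $U_j(\xi-i\tau w/2)$ over $\xi\in\mathbb T^d$ is $p_j(0)h(0)$. Therefore

$$|h(0)|\le C_\varepsilon(2j+1)^de^{(\varepsilon-c_0)j}.$$

Take $\varepsilon<c_0$ and let $j\to\infty$. ∎

**An extremal counterexample.** Call a set *free* if no Bloch wave vanishes on any of its limit sets. A *free family* is a compact, translation-invariant collection of subsets of $X$ such that no Bloch wave vanishes on any member. The members of a free family are free, and the hull of a free set is a free family.

Suppose that Theorem 3.2 is false. Then some nonzero bounded solution vanishes on a free set. Since $\mathcal R$ is Noetherian, we can choose such a solution $f_*$, with free set $D_*$, for which

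$$I=\operatorname{Ann}(f_*)=\{q\in\mathcal R:qf_*=0\}$$

is maximal among all these annihilators. Let $\mathcal S$ be the space of all solutions annihilated by $I$. It is closed under translations and pointwise limits. By maximality,

$$\operatorname{Ann}(f)=I\quad\text{for every bounded }f\in\mathcal S\setminus\{0\}\text{ that vanishes on a free set.}\tag{3}$$

For bounded $f$, let $\operatorname{sp}f\subseteq\mathbb T^d$ be the support of the distribution $\sum_xf(x)e^{-i\xi\cdot x}$. This distribution has finite order. Hence $\hat q$ vanishes on $\operatorname{sp}f$ if and only if a power of $q$ annihilates $f$; see [Hör90, Theorem 2.3.3]. In particular,

$$\sqrt I=\{q\in\mathcal R:\hat q=0\text{ on }\operatorname{sp}f_*\}.$$

Taking real and imaginary parts shows that $\sqrt I$ is spanned by elements whose symbols are real on $\mathbb T^d$.

**Lemma 4.2.** *For every free family $\mathcal C$ there is $\gamma(\mathcal C)>0$ with the following property. Let $0<\gamma\le\gamma(\mathcal C)$ and $|w|=1$. If $f\in\mathcal S$ vanishes on a member of $\mathcal C$ and $e^{-\gamma w\cdot x}f(x)$ is bounded, then $f=0$.*

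*Proof.* Otherwise there are counterexamples $f_j$, vanishing on $E_j\in\mathcal C$, with parameters $w_j$ and $0<\gamma_j\to0$. Put $u_j(x)=e^{-\gamma_jw_j\cdot x}f_j(x)$. After translating and scaling, $\|u_j\|_\infty=1$ and $|u_j(0)|\ge1/2$. Along a subsequence, $w_j\to w$, $E_j\to E\in\mathcal C$, and both $u_j$ and $f_j$ converge pointwise to a bounded $f\in\mathcal S\setminus\{0\}$ that vanishes on $E$.

Let $q\in\sqrt I$ have a real symbol on $\mathbb T^d$. A power of $q$ annihilates $f_j$, so

$$\hat q(\xi-i\gamma_jw_j)=0\qquad(\xi\in\operatorname{sp}u_j).$$

Take imaginary parts and divide by $\gamma_j$. This gives $|w_j\cdot\nabla\hat q|\le C\gamma_j$ on $\operatorname{sp}u_j$. The Fourier series of $u_j$ converge to that of $f$ as distributions, so $w\cdot\nabla\hat q=0$ on $\operatorname{sp}f$. By (3), the Laurent polynomial with symbol $w\cdot\nabla\hat q$ belongs to $\sqrt I$.

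Thus $\sqrt I$ is stable under differentiation in the direction $w$. Since $\Delta_\lambda\in I$, all derivatives of $t\mapsto\hat\Delta_\lambda(\xi+tw)$ vanish at $t=0$ for every $\xi\in\operatorname{sp}f_*$. As $\operatorname{sp}f_*\neq\emptyset$, the set $F_\lambda$ contains a line. This is a contradiction. ∎

We write $\|f\|_\gamma=\sup_xe^{-\gamma|x|}|f(x)|$. For a ball $B$, we write $\|f\|_B$ for the unweighted $\ell_2$-norm of $f|_B$.

**Lemma 4.3.** *Let $\mathcal C$ be a free family and $0<\gamma\le\gamma(\mathcal C)$. Let $f_j\in\mathcal S$, $E_j\subseteq X$ and $x_j\in\mathbb Z^d$ satisfy*

$$\|f_j\|_\gamma=1,\qquad\|\mathbf 1_{E_j}f_j\|_\gamma\to0,\qquad e^{-\gamma|x_j|}|f_j(x_j)|\ge\tfrac12.$$

*If all accumulation points of $(E_j-x_j)$ belong to $\mathcal C$, then $(x_j)$ is bounded.*

*Proof.* Otherwise we may assume that $|x_j|\to\infty$, $x_j/|x_j|\to w$ and $E_j-x_j\to E\in\mathcal C$. The functions $g_j=e^{-\gamma|x_j|}z^{x_j}f_j$ satisfy

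$$|g_j(x)|\le e^{\gamma(|x+x_j|-|x_j|)}\longrightarrow e^{\gamma w\cdot x}.$$

A subsequential pointwise limit lies in $\mathcal S$, vanishes on $E$ and is nonzero at the origin. This contradicts Lemma 4.2. ∎

**Finite-dimensional spaces of solutions.** Put

$$V_\gamma(E)=\{f\in\mathcal S:f|_E=0,\ \|f\|_\gamma<\infty\}.$$

Then $z^aV_\gamma(E)=V_\gamma(E-a)$.

**Lemma 4.4.** *Let $\mathcal C$ be a free family and $0<\gamma\le\gamma(\mathcal C)$. There is $\ell\in\mathbb N$ such that*

$$\|f\|_\gamma\le2\|f\|_{B_\ell}\qquad(E\in\mathcal C,\ f\in V_\gamma(E)).\tag{4}$$

*Moreover, $\dim V_\gamma(E)\le\dim V_\gamma(E')<\infty$ for all $E\in\mathcal C$ and $E'\in\mathcal H(E)$.*

*Proof.* Normalize $\|f\|_\gamma=1$. By Lemma 4.3, the points with $e^{-\gamma|x|}|f(x)|\ge1/2$ lie in a ball $B_\ell$ independent of $E$ and $f$. This proves (4), and hence finite dimensionality.

Let $E_j\to E'$ in $\mathcal C$, and choose bases of $V_\gamma(E_j)$ that are orthonormal on $B_\ell$. By (4), a subsequence converges pointwise to a system in $V_\gamma(E')$ that is orthonormal on $B_\ell$. Apply this to translates $E_j$ of $E$. ∎

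Choose a minimal nonempty compact invariant subset $\Omega$ of $\mathcal H(D_*)$. For $0<\gamma\le\gamma(\mathcal H(D_*))$, Lemma 4.4 shows that $\dim V_\gamma(E)$ is constant on $\Omega$. It is positive because $f_*\in V_\gamma(D_*)$, and it is nondecreasing in $\gamma$. Hence there is $\gamma_1\in(0,\gamma(\mathcal H(D_*))]$ such that

$$V(E):=V_\gamma(E)\qquad(E\in\Omega)$$

is independent of $\gamma\in(0,\gamma_1]$. Denote its dimension by $\delta\ge1$, and put

$$\mathcal Y=\{V(E):E\in\Omega\}.$$

Let $B=B_\ell$ be the ball in (4) for $\mathcal C=\Omega$ and $\gamma=\gamma_1$. Apply (4) first with a small $\varepsilon$ and then with $\gamma_1$. For every $\varepsilon>0$ we obtain

$$|f(x)|\le C_\varepsilon e^{\varepsilon|x|}\|f\|_B\qquad(V\in\mathcal Y,\ f\in V).\tag{5}$$

For integers $l\ge\ell$, let $\Pi_l(V)$ be the orthogonal projection onto $V|_{B_l}$. Restriction to $B$ is injective on each $V\in\mathcal Y$, so

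$$\rho(V,V')=\sum_{l\ge\ell}2^{-l}\|\Pi_l(V)-\Pi_l(V')\|$$

is a metric on $\mathcal Y$. Since the dimension is constant, the convergence of bases in the proof of Lemma 4.4 shows that $E\mapsto V(E)$ is continuous. Thus $\mathcal Y$ is a factor of $\Omega$. In particular, $\mathcal Y$ is compact, the translations act on it by homeomorphisms, and every orbit is dense. We shall prove that $\mathcal Y$ is finite.

**Stable zeros.** For $p\in X$, let $\mathcal N_p$ be the closed set of those $V\in\mathcal Y$ whose elements all vanish at $p$. Put

$$Z(V)=\{p\in X:V\in\operatorname{int}\mathcal N_p\},\qquad\mathcal C'=\{E\subseteq X:E\supseteq Z(V)\text{ for some }V\in\mathcal Y\}.$$

We have $Z(z^aV)=Z(V)-a$. If $V_j\to V$, then each point of $Z(V)$ belongs to $Z(V_j)$ for large $j$.

**Lemma 4.5.** *The family $\mathcal C'$ is free. If $0<\gamma\le\min\{\gamma_1,\gamma(\mathcal C')\}$, then $V_\gamma(Z(V))=V$ for all $V\in\mathcal Y$.*

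*Proof.* The two properties just noted show that $\mathcal C'$ is compact and invariant. By Baire's theorem, some $V_0=V(E_0)$ lies outside all the boundaries $\partial\mathcal N_p$. Then $E_0\subseteq Z(V_0)$.

Let $V\in\mathcal Y$, and choose $a_j$ with $z^{a_j}V\to V_0$. Along a subsequence, $Z(V)-a_j$ converges to a set $E'\supseteq E_0$. The zero set of a Bloch wave has only finitely many translates. So if a Bloch wave vanished on $Z(V)$, one of its translates would vanish on $E'$, and hence on the free set $E_0$. This is impossible, and therefore $\mathcal C'$ is free.

Lemma 4.4 now gives

$$\dim V_\gamma(Z(V))\le\dim V_\gamma(E')\le\dim V_\gamma(E_0)=\delta.$$

Since $V\subseteq V_\gamma(Z(V))$, the two spaces coincide. ∎

From now on, $\gamma$ is fixed as in Lemma 4.5. For $\theta>0$ define

$$Z_\theta(V)=\{(x,i)\in X:\text{ the closed }\theta\text{-ball about }z^xV\text{ is contained in }\mathcal N_{(0,i)}\}.$$

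The elements of $V$ vanish on $Z_\theta(V)$, and $Z_\theta(z^aV)=Z_\theta(V)-a$. Furthermore,

$$V_j\to V,\quad\theta_j\to0,\quad p\in Z(V)\quad\Longrightarrow\quad p\in Z_{\theta_j}(V_j)\text{ for large }j.\tag{6}$$

**Lemma 4.6.** *There are $\theta,C>0$ with the following property. For every $V\in\mathcal Y$ and every $g\in\mathcal S$ with $\|g\|_\gamma<\infty$, some $f\in V$ satisfies*

$$\|g-f\|_\gamma\le C\|\mathbf 1_{Z_\theta(V)}g\|_\gamma.$$

*Proof.* We take $f\in V$ with $(g-f)|_B\perp V|_B$. Subtracting $f$ does not change the right-hand side. If the assertion fails, there are therefore $V_j\in\mathcal Y$ and $g_j\in\mathcal S$ with

$$\|g_j\|_\gamma=1,\qquad g_j|_B\perp V_j|_B,\qquad\|\mathbf 1_{Z_{1/j}(V_j)}g_j\|_\gamma\to0.$$

Choose $x_j$ with $e^{-\gamma|x_j|}|g_j(x_j)|\ge1/2$. By (6) and compactness of $\mathcal Y$, all accumulation points of $Z_{1/j}(V_j)-x_j$ belong to $\mathcal C'$. Lemma 4.3 shows that $(x_j)$ is bounded.

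Along a subsequence, $V_j\to V$ and $g_j\to g\neq0$ pointwise. By (6) and Lemma 4.5, $g\in V_\gamma(Z(V))=V$. But $g|_B\perp V|_B$, so $g|_B=0$. This contradicts (5). ∎

*Proof of Theorem 3.2.* Fix $\theta$ as in Lemma 4.6.

*Step 1: the action on $\mathcal Y$ is expansive.* Let $y\in\mathbb Z^d$ and $L\in[0,\infty]$. Suppose that $V,V'\in\mathcal Y$ satisfy $\rho(z^xV,z^xV')\le\theta$ whenever $|x-y|<L$. Then every $g\in V'$ vanishes on $Z_\theta(V)\cap\{|x-y|<L\}$. Apply Lemma 4.6 to $z^yV$ and $z^yg$, and use (5) for $z^yg$ with $\varepsilon=\gamma/2$. We obtain $f_y\in V$ with

$$\|z^y(g-f_y)\|_\gamma\le Ce^{-\gamma L/2}\|z^yg\|_B.\tag{7}$$

For $L=\infty$ this gives $V'=V$. Hence distinct $V,V'$ satisfy $\rho(z^xV,z^xV')>\theta$ for some $x$.

*Step 2: two spaces that are close on a half-space.* Suppose that $\mathcal Y$ is infinite. Then there are $V_j\ne V_j'$ with $\rho(V_j,V_j')\to0$. Choose $x_j$ of minimal norm with $\rho(z^{x_j}V_j,z^{x_j}V_j')>\theta$. Each translation is uniformly continuous, so $|x_j|\to\infty$. Along a subsequence,

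$$x_j/|x_j|\to w,\qquad z^{x_j}V_j\to V,\qquad z^{x_j}V_j'\to V'.$$

If $w\cdot x<0$, then $|x+x_j|<|x_j|$ for large $j$. Thus $\rho(V,V')\ge\theta$, while

$$\rho(z^xV,z^xV')\le\theta\qquad(w\cdot x<0).$$

*Step 3: a solution that decays into the half-space.* Fix $g\in V'\setminus V$ and put $L(y)=\max\{0,-w\cdot y\}$. By (7) and (5), for every $y$ there is $f_y\in V$ such that, for all $\varepsilon>0$,

$$\|z^y(g-f_y)\|_\gamma\le C_\varepsilon e^{\varepsilon|y|-\gamma L(y)/2}.\tag{8}$$

If $|y-y'|\le s$, then $\|z^y(f_y-f_{y'})\|_B$ obeys the same bound, with a constant that also depends on $s$. Applying (5) to $z^yV$ gives

$$|f_y(x)-f_{y'}(x)|\le C_{\varepsilon,s}\,e^{\varepsilon|x-y|+\varepsilon|y|-\gamma L(y)/2}.\tag{9}$$

Choose $v\in\{\pm e_1,\dots,\pm e_d\}$ with $w\cdot v<0$. Then $L(y+kv)$ grows linearly as $k\to\infty$. By (9) with small $\varepsilon$, the sequence $(f_{y+kv})_k$ converges pointwise to some $f\in V$, and $f$ does not depend on $y$.

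If $w\cdot x\le0$, then $L(x+kv)=L(x)+k|w\cdot v|$. Use (8) with $y=x$, and sum (9) along $y=x+kv$. For small $\varepsilon$ this yields

$$|g(x)-f(x)|\le C_\varepsilon e^{\varepsilon|x|-\gamma L(x)/2}\sum_{k\ge0}e^{(2\varepsilon-\gamma|w\cdot v|/2)k}\le C_\varepsilon e^{\varepsilon|x|+\gamma w\cdot x/2}.$$

If $w\cdot x>0$, then $|g(x)-f(x)|\le C_\varepsilon e^{\varepsilon|x|}$ by (5). Lemma 4.1 gives $g=f\in V$, contrary to the choice of $g$. Hence $\mathcal Y$ is finite.

*Step 4: a Bloch wave.* Let $E\in\Omega$. Since $\mathcal Y$ is finite, $V(E)$ is invariant under $z_1^N,\dots,z_d^N$ for some $N$. These commuting operators have a common eigenvector in the nonzero finite-dimensional space $V(E)$. By (5), its eigenvalues have modulus one. It is therefore a Bloch wave that vanishes on $E\in\mathcal H(D_*)$. This contradicts the freeness of $D_*$ and proves the theorem. ∎

### 4.2 Proofs of Theorem 3.1, Corollary 3.3 and Theorem 3.4

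The next proposition is a standard limit operator argument, included for completeness.

**Proposition 4.7.** *For $\lambda\in\mathbb R$ and $D\subseteq X$, the following are equivalent.*

*(i) $\lambda\in\Sigma(D)$.*

*(ii) There are unit vectors $f_j\in\ell_2(X,m)$ with $(H-\lambda)f_j\to0$ and $\mathbf 1_Df_j\to0$.*

*(iii) A nonzero bounded solution of energy $\lambda$ vanishes on a limit set of $D$.*

*(iv) A nonzero polynomially bounded solution of energy $\lambda$ vanishes on a limit set of $D$.*

*Proof.* If (i) holds, choose unit vectors $f_j$ in the range of $P_{(\lambda-1/j,\lambda+1/j)}$ with $\|\mathbf 1_Df_j\|<1/j$. If (ii) holds, then $f_j-P_Jf_j\to0$ for every open $J\ni\lambda$, which gives (i).

Put $e_y(x)=e^{-\gamma|x-y|}$ with $0<\gamma\le1$. Since $H$ has finite range,

$$\|H(e_yf)-e_yHf\|_p\le C\gamma\|e_yf\|_p\qquad(p=2,\infty).\tag{10}$$

Let $f$ be as in (iv), vanishing on $E\in\mathcal H(D)$, and put $g=e_0f/\|e_0f\|$. By (10), $\|(H-\lambda)g\|\le C\gamma$. Also $\|\mathbf 1_{D-a}g\|\to0$ as $D-a\to E$. Translating $g$ and letting $\gamma\to0$ gives (ii). Clearly (iii) implies (iv).

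Finally, suppose that (iii) fails, and put $Af=((H-\lambda)f,\mathbf 1_Df)$. Then $\|f\|_\infty\le C\|Af\|_\infty$ for all bounded $f$. Otherwise, take $\|f_j\|_\infty=1$ with $\|Af_j\|_\infty\to0$, translate a point where $|f_j|\ge1/2$ to the origin, and pass to a limit to obtain (iii).

Apply this inequality to $e_yf$, where $f\in\ell_2(X,m)$. For a small fixed $\gamma$, the error in (10) can be absorbed, and we get

$$|f(y)|^2\le C\sum_xe^{-2\gamma|x-y|}|Af(x)|^2.$$

Summing over $y$ gives $\|f\|\le C\|Af\|$, so (ii) fails. ∎

We also use the uniform Manin–Mumford theorem for tori [BZ95, AS12]. A *torsion coset* is a translate of a connected algebraic subgroup of $(\mathbb C^*)^d$ by a point of finite order. The theorem states that the number of maximal torsion cosets in the zero set of a nonzero complex polynomial is bounded in terms of $d$ and its degree.

**Lemma 4.8.** *(a) There is $k_0$, depending only on the graph, such that every Bloch wave of regular energy is a sum of at most $k_0$ plane waves $ce^{i\xi\cdot x}$, with $c\in\mathbb C^n$ and $\xi$ real.*

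*(b) Let $f_j$ be a Bloch wave of regular energy $\lambda_j$ that vanishes on $(D-a_j)\cap B_j$. If $\lambda_j\to\lambda$, then $\lambda\in\Sigma(D)$.*

*Proof.* (a) Expand a Bloch wave of regular energy $\lambda$ as $\sum_\eta c_\eta e^{i(\xi+\eta)\cdot x}$, where $N\eta=0$ in $\mathbb T^d$. Each term is a solution. So if $c_\eta\neq0$, then $e^{i\eta}$ is a torsion point in the zero set of $z\mapsto\Delta_\lambda(e^{i\xi}z)$. This zero set contains no torsion coset of positive dimension, since such a coset would give a line in $F_\lambda$. Its torsion points are therefore maximal torsion cosets. The degree of $\Delta_\lambda$ is bounded independently of $\lambda$, so the cited theorem bounds their number.

(b) In each variable, $f_j$ is annihilated by a product of $k_0$ factors $z_k-\mu$ with $|\mu|=1$. Solving these first-order recurrences successively gives

$$|f_j(x)|\le C(1+|x|)^{dk_0}\max_{y\in\{0,\dots,k_0-1\}^d}|f_j(y)|,$$

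where $C$ depends only on $d$ and $k_0$. Normalize the maximum to be $1$. A subsequence converges pointwise to a nonzero polynomially bounded solution of energy $\lambda$ that vanishes on a limit set of $D$. Now apply Proposition 4.7. ∎

*Proof of Theorem 3.1.* If (i) fails, Proposition 4.7 gives a nonzero bounded solution vanishing on some $E\in\mathcal H(D)$. By Theorem 3.2, a Bloch wave vanishes on a member of $\mathcal H(E)\subseteq\mathcal H(D)$. Thus (ii) implies (i). Lemma 4.8(b) shows that (i) implies (iii). Finally, on every ball a limit set agrees with a translate of $D$, and translates of Bloch waves are Bloch waves. Hence (iii) implies (ii). ∎

*Proof of Corollary 3.3.* Both conditions pass to limit sets. By Theorem 3.1, it suffices to show that no Bloch wave vanishes on a set satisfying one of them.

In case (a), the only periodic set containing such a set is $X$. For case (b), take a nonzero component $e^{i\xi\cdot x}g(x)$ of a Bloch wave of regular energy. As a function on $(\mathbb Z/N\mathbb Z)^d$, $g$ has at most $k_0$ nonzero Fourier coefficients. The elementary inequality $|\operatorname{supp}g|\,|\operatorname{supp}\hat g|\ge N^d$ shows that its support has density at least $1/k_0$. Some translate of the cube therefore contains at least $L^d/k_0$ points of the support, which contradicts (b). ∎

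*Proof of Theorem 3.4.* Let $\xi+\mathbb Rw\subseteq F_\lambda$ with $w\in\mathbb Z^d$ primitive. The matrix

$$H(e^{i\xi_1}t^{w_1},\dots,e^{i\xi_d}t^{w_d})-\lambda$$

over $\mathbb C[t^{\pm1}]$ has determinant zero. It therefore has a nonzero Laurent polynomial $c(t)=\sum_lc_lt^l$ in its kernel. The function

$$f(x)=\frac1{2\pi}\int_0^{2\pi}c(e^{is})e^{i(\xi+sw)\cdot x}\,ds=e^{i\xi\cdot x}c_{-w\cdot x}$$

is a nonzero bounded solution supported in a slab. By Proposition 4.7, the complement $D$ of this slab violates (i). Every limit set of $D$ contains a half-space, and no Bloch wave vanishes on a half-space. Hence (ii) holds. ∎

### 4.3 Proofs of Proposition 3.5 and Theorem 3.6

*Proof of Proposition 3.5.* Let $1/r+1/r'=1$. We use the duality theorem of [TWX20, EGST24], as stated in [MSST26, Theorem 4.2]. It says that $(\alpha,T,r,K)$-controllability is equivalent to

$$\|S_Tf\|\le K\|\mathbf 1_DS_{(\cdot)}f\|_{L_{r'}((0,T);\ell_2)}+\alpha\|f\|\qquad(f\in\ell_2(X,m)).\tag{11}$$

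If $\lambda\in\Sigma(D)$, inserting the vectors of Proposition 4.7(ii) into (11) gives $\alpha\ge e^{-\lambda T}$.

Conversely, suppose that for a given $\alpha$, (11) fails for every $K$. Then there are unit vectors $f_j$ with

$$\|S_Tf_j\|>\alpha,\qquad\int_0^T\|\mathbf 1_DS_tf_j\|\,dt\to0.$$

The functions $\varphi\in C(\sigma(H))$ with $\mathbf 1_D\varphi(H)f_j\to0$ form a closed subspace. It contains $\lambda\mapsto\int_0^T\psi(t)e^{-t\lambda}\,dt$ for every bounded measurable $\psi$. A measure on $\sigma(H)$ that annihilates these functions has an entire Laplace transform vanishing on $(0,T)$, so it is zero. By the Hahn–Banach theorem, the subspace is all of $C(\sigma(H))$.

A partition of unity and the uncertainty principle now give $\varphi(H)f_j\to0$ for every continuous $\varphi$ with compact support in $\mathbb R\setminus\Sigma(D)$. If $\Sigma(D)=\emptyset$, this contradicts $\|f_j\|=1$, even for $\alpha=0$. Otherwise it gives

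$$\alpha\le\limsup_j\|S_Tf_j\|\le e^{-\omega(D)T}.$$

Both assertions follow. ∎

*Proof of Theorem 3.6.* By Proposition 3.5 and Theorem 3.1, (i) and (ii) are equivalent, and both follow from (iii). Suppose that (iii) fails. Energies of Bloch waves are eigenvalues of the matrices $H(e^{i\xi})$, so they form a bounded set. After passing to a subsequence, Lemma 4.8(b) gives $\Sigma(D)\ne\emptyset$. Hence (i) fails. ∎

### 4.4 Proofs of Proposition 3.7 and Corollary 3.8

*Proof of Proposition 3.7.* The symbol of $H$ is $\sum_a\beta(a)(1-e^{ia\cdot\xi})$. Suppose that it equals $\lambda$ on $\xi+\mathbb Rw$, where $w\in\mathbb Z^d\setminus\{0\}$. Comparing Fourier coefficients along this line gives

$$\sum_{a\cdot w=l}\beta(a)e^{ia\cdot\xi}=0\qquad(l\neq0)\tag{12}$$

and

$$\lambda=\sum_{a\cdot w\ne0}\beta(a)+\sum_{a\cdot w=0}\beta(a)\bigl(1-\cos(a\cdot\xi)\bigr).\tag{13}$$

(a) By (12), $w$ has $p\ge2$ nonzero coordinates. Then (13) gives $2p\le\lambda\le4d-2p$. Conversely, the symbol is constant on each line $t\mapsto(t,t+\pi,\xi_3,\dots,\xi_d)$, and these constants fill $[4,4d-4]$.

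(b) Let $k$ be the largest index with $w_k\ne0$. In (12) with $l=w_k$, the term of modulus $\beta(e_k)$ exceeds all the others together. This is impossible.

(c) Fix $w$, and fix $k$ with $w_k\ne0$. Moving $\xi$ along the line, we may assume $\xi_k=0$. Take real parts in (12) for $l=jw_k$, $1\le j\le d$. These equations express the $d$ weights $\beta(je_k)$ as smooth functions of the other weights and of the $d-1$ remaining coordinates of $\xi$. The weights admitting such a line therefore form a null set. There are only countably many $w$. ∎

*Proof of Corollary 3.8.* By Proposition 3.7(a) and Theorem 3.1, the set $\Sigma(D)\cap[0,4)$ consists of the energies below $4$ of the Bloch waves that vanish on a limit set of $D$. This proves the formula. The controllability statement follows from Corollary 3.3 and Proposition 3.5.

Finally, $D=\{x:x_1\ne x_2\}$ satisfies both conditions of Corollary 3.3. The well-known solution $(-1)^{x_1}\mathbf 1_{\{x_1=x_2\}}$, see [BLMS22, WZ25], has energy $4$ and vanishes on $D$. For this set, $\omega(D)=4$ and $\omega_B(D)=\infty$. ∎
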